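\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{\theta_{\mathrm{priv}}}

\begin{document}
\title{Data Heterogeneity in Private Polyak--{\L}ojasiewicz Optimization: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Heterogeneity in Private PL Optimization}
\institute{}
\maketitle

\begin{abstract}
We study $(\epsilon,\delta)$-differentially private minimization of an average of $n$ smooth losses on $\R^m$ under the Polyak--{\L}ojasiewicz (PL) condition, with PL constant $\mu$ and condition number $\kappa$.
Let $\nu\approx\sqrt{m\log(1/\delta)}/\epsilon$ and $K=\nu+\kappa\nu^2/n$.
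We give an algorithm whose excess risk depends only on the sum of the $K$ largest individual gradient norms.
If $k$ instances have gradients of size $G$ and the others have gradients of size $g$, its excess risk is $O((G\min\{k,K\}+gK)^2/(\mu n^2))$.
Under mild conditions on the parameters, we prove a lower bound that matches up to a universal constant.
It applies to all black-box methods whose iterates are private and whose number of queries is subexponential, and to all private algorithms when $n\ge\kappa\nu$.
Earlier upper and lower bounds differed by a power of $\kappa$, even for $g=G$.
The same construction shows that the known rate $(\nu/n)^{2/3}$ for private stationary points is optimal for such black-box methods.
We also sharpen the excess population risk bound of Kang, Li, Liu and Wang.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits what a trained model reveals about any one training instance.
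Private gradient methods usually calibrate their noise to a worst-case Lipschitz constant, although many instances may have much smaller gradients.
Kang, Li, Liu and Wang \cite{Kang} proposed to exploit this heterogeneity for non-convex risks satisfying the PL condition, against an attacker who sees the model at every iteration.
They state an excess empirical risk of $\tilde O(m/(n\epsilon)^2)$, reduced by a factor $k/n$ when only $k$ instances are influential.

Two questions remain.
The first is how much heterogeneity can really save.
The second is how the risk depends on the condition number $\kappa$, on which the known upper and lower bounds disagree polynomially.
Both answers involve the quantities
\begin{equation}\label{eq:K}
\nu=\frac{\sqrt{(m+\ln(\kappa n/\delta))\ln(1/\delta)}}{\epsilon},\qquad s=\frac{\nu}{n},\qquad K=\nu+\frac{\kappa\nu^2}{n}.
\end{equation}

Our contributions are as follows.
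First, we give an algorithm whose error is controlled by the $K$ largest gradient norms (Theorem~\ref{thm:main}).
When $k$ instances have gradients bounded by $G$ and the rest by $g$, its excess empirical risk is at most a constant times
\begin{equation}\label{eq:rate}
\frac{(G\min\{k,K\}+gK)^2}{\mu n^2}.
\end{equation}
For $g=G$ this is of order $\frac{G^2}{\mu}(s^2+\kappa^2s^4)$.
For large $n$ the algorithm adapts to the gradients at the optimum without knowing them (Theorem~\ref{thm:adapt}).
This gives an excess population risk of $\tilde O(\sqrt m/(n^2\epsilon))$ in the low-noise setting of \cite{Kang} (Theorem~\ref{thm:pop}).

Second, we prove that \eqref{eq:rate} is optimal up to a universal constant, including its dependence on $\kappa$, $k$ and $\delta$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}).
This is the main result of the paper.
The term $\nu$ in $K$ is necessary for every private algorithm.
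The term $\kappa\nu^2/n$ is necessary for every black-box method that protects its iterates and makes subexponentially many queries.
For these methods we also determine the optimal rate for finding stationary points (Theorem~\ref{thm:stat}).

Section~2 reviews earlier work and Section~3 fixes the setting.
Section~4 presents and analyzes the algorithm, and Section~5 proves the lower bounds.
Section~6 compares the results with previous ones, and Section~7 concludes.

\section{Related Work}

For strongly convex losses the optimal excess empirical risk is of order $G^2s^2/\mu$, up to logarithms \cite{BST,SU}.
Wang, Ye and Xu \cite{WYX} reached this order under the PL condition when $\kappa$ is a constant.
With $\kappa$ made explicit, the bounds of Lowy, Ghafelebashi and Razaviyayn \cite{LGR} and of Menart et al.\ \cite{MUABG} are $\tilde O(\kappa G^2s^2/\mu)$.
Arora et al.\ \cite{ABGGMU} privatized the SPIDER gradient estimator \cite{FLLZ} and found points with gradient norm $O(s^{2/3})$ for general smooth losses, against a lower bound of order $s$; see also \cite{TC}.
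Lowy, Ullman and Wright \cite{LUW} warm-started that method with the one in \cite{MUABG}, which gives the best PL bound we know of.

Our algorithm builds on these works.
It uses the estimator of \cite{ABGGMU}, normalized steps with a stopping rule as in \cite{MUABG}, and the warm start of \cite{LUW}, repeated with geometrically varying budgets as in localization methods \cite{FKT}.
Clipping at a high order statistic is known from private mean estimation \cite{AKMV,HLY}.
Non-uniform Lipschitz constants are studied in \cite{DKXZS,LR}, and convex interpolation problems in \cite{ACCD}.

For lower bounds, Menart and Nikolov \cite{MN} combined hidden directions with privacy to bound the running time of convex optimization with private oracles.
Theirs is the closest work in spirit; we bound the attainable accuracy for non-convex losses.
Functions that reveal one direction at a time come from non-private complexity theory \cite{CDHS}, including the PL case \cite{YFL}.
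We combine such a function with fingerprinting \cite{BUV,DSSUV,KLSU} and with the group privacy argument of \cite{SU}.
To our knowledge, no earlier lower bound for private PL optimization grows with $\kappa$.

\section{Preliminaries}

\subsection{Notations and Assumptions}

Norms are Euclidean, $t_+=\max\{t,0\}$, and $\clip_B$ is the projection onto the ball of radius $B$ about the origin.
The letters $c,C$ and the notation $O(\cdot)$ stand for positive universal constants, and $\tilde O(\cdot)$ also hides logarithms.

For a dataset $D=(z_1,\dots,z_n)$ write $\ell_i=\ell(\cdot,z_i)$.
The \textbf{empirical risk} is $F=\frac1n\sum_i\ell_i$, its infimum is $F^*>-\infty$, and the \textbf{excess empirical risk} of $\theta$ is $F(\theta)-F^*$.
If the $z_i$ are i.i.d.\ from $\mathcal P$, put $F_{\mathcal P}=\E_{z\sim\mathcal P}\,\ell(\cdot,z)$.
The \textbf{excess population risk} is $F_{\mathcal P}(\theta)-\inf F_{\mathcal P}$.

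Every loss is assumed $L$-smooth, meaning that its gradient is $L$-Lipschitz on $\R^m$.
A public initial point $\theta_0$ is given, and $\mathcal C=\{\theta:F(\theta)\le F(\theta_0)\}$.

\begin{definition}[PL condition]
A dataset is $\mu$-PL if $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-F^*)$ for all $\theta\in\mathcal C$.
We take $0<\mu\le L$ and put $\kappa=L/\mu$.
\end{definition}

For a $\mu$-PL dataset the set $\Theta^*$ of minimizers is nonempty, and
\begin{equation}\label{eq:QG}
\dist(\theta,\Theta^*)\le\sqrt{2(F(\theta)-F^*)/\mu}\le\|\nabla F(\theta)\|/\mu\qquad(\theta\in\mathcal C).
\end{equation}
Indeed, the gradient flow stays in $\mathcal C$ and lowers $\sqrt{F-F^*}$ by at least $\sqrt{\mu/2}$ per unit length \cite{KNS}.

\subsection{Differential Privacy}

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le n^{-2}$.

\begin{definition}[Differential privacy \cite{DMNS}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Prob[\mathcal A(D)\in S]\le e^\epsilon\Prob[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one instance.
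\end{definition}

If $D$ and $D'$ differ in $r$ instances, iteration gives \emph{group privacy}:
$\Prob[\mathcal A(D)\in S]\le e^{r\epsilon}(\Prob[\mathcal A(D')\in S]+r\delta)$.

We use three facts about zero-concentrated DP (zCDP) \cite{BS}.
Adding $\mathcal N(0,\tau^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\tau^2)$-zCDP.
These costs add under adaptive composition.
Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for all $\delta'\in(0,1)$.

The next definition formalizes an attacker who sees every iterate.

\begin{definition}[Private iterates]\label{def:oracle}
An $N$-query method chooses points $\theta_1,\dots,\theta_N$ adaptively, possibly at random, and outputs $\theta_N$.
At each point it learns the values and all existing derivatives of all $n$ losses, and it has no other access to the losses.
It has private iterates if $(\theta_1,\dots,\theta_N)$ is $(\epsilon,\delta)$-DP, where an instance may be any $G$-Lipschitz, $L$-smooth function.
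\end{definition}

This class contains DP-SGD \cite{Abadi} and the gradient perturbation methods of \cite{WYX,ABGGMU,MUABG}, and it allows the use of Hessians.

\section{Heterogeneity-Aware Private Gradient Descent}

\subsection{Influence of the Largest Gradients}

Let $g_i(\theta)=\|\nabla\ell_i(\theta)\|$. For real $t>0$ define
\[
\Gamma_t(\theta)=\frac1n\min_{B\ge0}\Big\{tB+\sum_{i=1}^n(g_i(\theta)-B)_+\Big\}.
\]
For an integer $t\le n$, the number $n\Gamma_t(\theta)$ is the sum of the $t$ largest gradient norms.
If the Hessian $H$ of $F$ at a minimizer $\theta^*$ is at least $\mu I$, then $\Gamma_t(\theta^*)/\mu$ bounds the total norm of any $t$ of the influence functions $H^{-1}\nabla\ell_i(\theta^*)/n$ used in \cite{Kang}.

\begin{lemma}\label{lem:Gamma}
The function $\Gamma_t$ is nondecreasing in $t$, and the following hold.
\begin{enumerate}
\item[(a)] $\Gamma_{\lambda t}\le\lambda\Gamma_t$ for $\lambda\ge1$, and $\frac1n\sum_{i\in I}g_i\le\Gamma_t$ whenever $|I|\le t$.
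\item[(b)] If more than $t$ of the $g_i$ exceed $B$, then $\Gamma_t>tB/n$.
\item[(c)] $\Gamma_t(\theta)\le\Gamma_t(\theta')+tL\|\theta-\theta'\|/n$.
\item[(d)] $\Gamma_t^2\le tn^{-2}\sum_ig_i^2$.
\item[(e)] If all $g_i\le G$ and all but $k$ are at most $g$, then $n\Gamma_t\le G\min\{k,t\}+gt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and (a) follow from the definition and $g_i\le B+(g_i-B)_+$.
For (b), the expression $tB'+\sum_i(g_i-B')_+$ exceeds $tB$ both when $B'>B$ and when $B'\le B$.
For (c), increase the minimizing $B$ by $L\|\theta-\theta'\|$.
For (d), use $(g_i-B)_+\le g_i^2/(4B)$ and optimize over $B$.
For (e), take $B=g$ or $B=G$. \qed
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg} runs in $J\le n^2$ phases.
Its inputs are a scale $a_0>0$ and numbers $K_1,\dots,K_J>0$.
Phase $j$ aims at gradient norm $a_j$ and is allowed to clip about $K_j$ instances.
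Put $M=5\sqrt{m+\ln(\kappa n/\delta)}$ and
\[
a_j=2^{-j}a_0,\qquad B_j=\frac{na_j}{8K_j},\qquad q_j=\lceil n/K_j\rceil,\qquad \tau_j=\frac{a_j}{16M}.
\]
Step $t\in\{0,\dots,\lfloor16\kappa\rfloor\}$ of phase $j$ is a \emph{refresh} if $q_j$ divides $t$.

All noise is drawn in advance and independently.
For a refresh, draw $\eta_{j,t}\sim\mathcal N(0,K_j^2/M^2)$ and $\xi_{j,t}\sim\mathcal N(0,\tau_j^2I)$.
For any other step, draw $\xi_{j,t}\sim\mathcal N(0,\tau_j^2I/q_j)$.
The whole draw is repeated until, for all $j$ and $t$,
\begin{equation}\label{eq:noise}
|\eta_{j,t_0}|\le K_j\quad\text{and}\quad\|\xi_{j,t_0}+\dots+\xi_{j,t}\|\le a_j/8,\qquad\text{where }t_0=q_j\lfloor t/q_j\rfloor.
\end{equation}
As a result, our empirical risk bounds hold with probability one.

\begin{algorithm}[t]
\caption{Heterogeneity-aware private gradient descent}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$
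\For{$j=1,\dots,J$}
\For{$t=0,\dots,\lfloor16\kappa\rfloor$}
\If{$q_j$ divides $t$}
\State \textbf{if} $\#\{i:g_i(\theta)>B_j\}+\eta_{j,t}>2K_j$ \textbf{then} halt and return $\tp=\theta$
\State $\hat g\gets\frac1n\sum_i\clip_{B_j}(\nabla\ell_i(\theta))+\xi_{j,t}$
\Else
\State $\hat g\gets\hat g+\nabla F(\theta)-\nabla F(\theta^-)+\xi_{j,t}$
\EndIf
\State \textbf{if} $\|\hat g\|\le3a_j/4$ \textbf{then} end phase $j$
\State $\theta^-\gets\theta$;\quad $\theta\gets\theta-\frac{a_j}{2L}\,\hat g/\|\hat g\|$
\EndFor
\EndFor
\State \Return $\tp=\theta$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees}

Let $C_0=2\cdot10^6$. We have not optimized constants.

\begin{theorem}\label{thm:priv}
The sequence of iterates of Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP over all datasets of $L$-smooth losses, provided that
\begin{equation}\label{eq:budget}
\sum_{j=1}^J\Big(\frac{\nu^2}{K_j^2}+\frac{\kappa\nu^2}{nK_j}\Big)\le\frac1{C_0}.
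\end{equation}
\end{theorem}

\begin{proof}
First consider the noise without the conditioning \eqref{eq:noise}.
At a refresh, the count has sensitivity $1$ and the clipped mean has sensitivity $a_j/(4K_j)$.
Together they cost $8.5M^2/K_j^2$ in zCDP, and phase $j$ has at most $1+16\kappa K_j/n$ refreshes.

Given the previous releases, a gradient difference has sensitivity at most $2L\|\theta-\theta^-\|/n=a_j/n$, so it costs $128M^2q_j/n^2$.
There are at most $16\kappa$ such steps in a phase.
They occur only if $q_j\ge2$, and then $q_j\le2n/K_j$.

The total cost is therefore at most
\[
5000M^2\sum_j\Big(\frac1{K_j^2}+\frac{\kappa}{nK_j}\Big)\le\frac{\epsilon^2}{16\ln(1/\delta)},
\]
which implies $(\epsilon,\delta/2)$-DP.

A standard Gaussian vector of dimension at most $m$ has norm above $M$ with probability at most $e^{-(M-\sqrt m)^2/2}\le(\delta/(e\kappa n))^8$.
Each sum in \eqref{eq:noise} has variance at most $2\tau_j^2$ per coordinate, and $\sqrt2\,\tau_jM\le a_j/8$.
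There are at most $34\kappa n^2$ conditions, so \eqref{eq:noise} fails with probability at most $\delta/8$.
Conditioning thus changes the law of the iterates by at most $\delta/8$ in total variation.
This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second privacy parameter. \qed
\end{proof}

\subsection{Utility Analysis}

\subsubsection{Excess Empirical Risk}

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and let $K$ be as in \eqref{eq:K}.
Run Algorithm~\ref{alg} with $J=\lceil\log_2n\rceil$, $K_j=4C_0K2^{J-j}$ and $a_0=32C_0\gamma2^J$.
Its iterates are $(\epsilon,\delta)$-DP, and it makes $O(\kappa\log n)$ queries.
If the dataset is $\mu$-PL and $\Gamma_K\le\gamma$ on $\mathcal C$, then
\[
F(\tp)-F^*\le C\gamma^2/\mu.
\]
In particular, suppose that on $\mathcal C$ all gradient norms are at most $G$ and all but $k$ are at most $g$.
Then $\gamma=(G\min\{k,K\}+gK)/n$ is admissible, which gives \eqref{eq:rate}.
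\end{theorem}

We first analyze a single phase.

\begin{lemma}\label{lem:phase}
\textup{(a)} Let $\hat g$ be computed at $\theta$ in phase $j$, and let $\theta'$ be the point of the latest refresh. Then
$e:=\|\hat g-\nabla F(\theta)\|\le3\Gamma_{K_j}(\theta')+a_j/8$.
If a step follows, it changes $F$ by less than $\frac{a_j}{2L}(e-a_j/2)$.

\textup{(b)} Let the dataset be $\mu$-PL, and let phase $j$ start at $\bar\theta\in\mathcal C$ with $\|\nabla F(\bar\theta)\|\le2a_j$.
Suppose that $\Gamma_{K_j}\le a_j/8$ on $\{F\le F(\bar\theta)\}$.
Then the algorithm does not halt in this phase, and the phase ends at a point of this set with $\|\nabla F\|\le a_j$.
\end{lemma}

\begin{proof}
(a) The differences telescope, so $\hat g-\nabla F(\theta)$ is the clipping bias at $\theta'$ plus a noise sum from \eqref{eq:noise}.
The algorithm did not halt at $\theta'$, so at most $3K_j$ gradients were clipped there.
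Lemma~\ref{lem:Gamma}(a) bounds the bias by $3\Gamma_{K_j}(\theta')$.
By smoothness, a step changes $F$ by at most $-\frac{a_j}{2L}(\|\hat g\|-e)+\frac{a_j^2}{8L}$, and a step is taken only if $\|\hat g\|>3a_j/4$.

(b) At a refresh in $\{F\le F(\bar\theta)\}$ we have $\Gamma_{K_j}\le K_jB_j/n$.
By Lemma~\ref{lem:Gamma}(b), at most $K_j$ gradients are clipped.
So there is no halt, the bias is at most $a_j/8$, and $e\le a_j/4$ until the next refresh.
By induction, each step lowers $F$ by more than $a_j^2/(8L)$ and stays in the set.
The PL condition gives $F(\bar\theta)-F^*\le2a_j^2/\mu$, so fewer than $16\kappa$ steps are taken.
Hence the phase ends with $\|\hat g\|\le3a_j/4$, and then $\|\nabla F\|\le a_j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $K\ge\nu$ and $K\ge\kappa\nu^2/n$, the left side of \eqref{eq:budget} is at most $1/(12C_0^2)+1/(2C_0)$.
Privacy follows from Theorem~\ref{thm:priv}.

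Since $K\ge1$, we have $\|\nabla F(\theta_0)\|\le\max_ig_i(\theta_0)\le n\gamma\le2a_1$.
By Lemma~\ref{lem:Gamma}(a), $\Gamma_{K_j}\le4C_02^{J-j}\gamma=a_j/8$ on $\mathcal C$.
Lemma~\ref{lem:phase}(b) therefore applies to each phase in turn and gives $\|\nabla F(\tp)\|\le32C_0\gamma$.
The PL condition gives the risk bound, and the last assertion is Lemma~\ref{lem:Gamma}(e). \qed
\end{proof}

For large $n$ only the gradients at the optimum matter, and no bound on them has to be known.

\begin{theorem}\label{thm:adapt}
Let $J\ge1$ be an integer, put $K'=\nu\sqrt{2C_0J}$, and assume $n\ge32\kappa K'$.
Algorithm~\ref{alg} with $a_0=G$ and all $K_j=K'$ has $(\epsilon,\delta)$-DP iterates.
If the dataset is $\mu$-PL and $\|\nabla F(\theta_0)\|\le G$, then
\[
F(\tp)-F^*\le\frac C\mu\big(\Gamma_*^2+4^{-J}G^2\big),\qquad\text{where }\Gamma_*=\sup_{\theta^*\in\Theta^*}\Gamma_{K'}(\theta^*).
\]
\end{theorem}

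\begin{proof}
The assumption on $n$ gives $J\le n^2$ and bounds the left side of \eqref{eq:budget} by $2J\nu^2/K'^2=1/C_0$.
With Lemma~\ref{lem:Gamma}(c) it also gives
\begin{equation}\label{eq:near}
\Gamma_{K'}(\theta)\le\Gamma_*+\mu\dist(\theta,\Theta^*)/32\qquad\text{for all }\theta.
\end{equation}
Let $j_0$ be the last phase with $a_j\ge16\Gamma_*$, or $0$ if there is none.
Then $\bar a:=a_{j_0}\le\max\{32\Gamma_*,2^{-J}G\}$.

Suppose that a phase $j\le j_0$ starts at $\bar\theta\in\mathcal C$ with $\|\nabla F(\bar\theta)\|\le2a_j$.
By \eqref{eq:QG}, the set $\{F\le F(\bar\theta)\}$ lies within $2a_j/\mu$ of $\Theta^*$.
By \eqref{eq:near}, $\Gamma_{K'}\le a_j/8$ there.
So Lemma~\ref{lem:phase}(b) applies inductively.
After phase $j_0$ the excess risk is at most $\bar a^2/(2\mu)$, and the distance to $\Theta^*$ is at most $\bar a/\mu$.

The remaining steps have total length at most $17\kappa\sum_{j>j_0}a_j/(2L)\le9\bar a/\mu$.
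By \eqref{eq:near}, $\Gamma_{K'}\le\Gamma_*+\bar a/3$ at all later iterates.
By Lemma~\ref{lem:phase}(a), these steps raise $F$ by at most $(9\bar a/\mu)(3\Gamma_*+2\bar a)$ in total. \qed
\end{proof}

\begin{remark}
If every minimizer of $F$ minimizes all the losses, then $\Gamma_*=0$.
For $n\ge C\kappa\nu$, the largest admissible $J$ then gives excess risk $C(G^2/\mu)\exp(-cn^2/(\kappa\nu)^2)$.
\end{remark}

\subsubsection{Excess Population Risk}

Here we assume nonnegative losses and unique minimizers, both of which are also used in the generalization argument of \cite{Kang}.
The stability step in the proof is standard; compare \cite{LY}.

\begin{theorem}\label{thm:pop}
Let the losses be nonnegative and $F_{\mathcal P}$ finite.
Suppose that for almost every $D\sim\mathcal P^n$, the risk $F$ satisfies the PL inequality on $\R^m$, has a unique minimizer, and has $\|\nabla F(\theta_0)\|\le G$.
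In the setting of Theorem~\ref{thm:adapt},
\[
\E F_{\mathcal P}(\tp)-\inf F_{\mathcal P}\le C\Big(\frac{\kappa^2\nu\sqrt J}{n}\,\E F^*+\frac{\kappa G^2}{\mu}\,4^{-J}\Big).
\]
\end{theorem}

\begin{proof}
Let $\theta^*$ be the minimizer, $g_i=g_i(\theta^*)$ and $V=\E g_1^2$.
A nonnegative $L$-smooth function satisfies $\|\nabla\ell\|^2\le2L\ell$, so $V\le2L\,\E F^*$.

Replace $z_1$ by an independent copy $z_1'$ and let $\theta'$ be the new minimizer.
Put $g'=\|\nabla\ell(\theta',z_1')\|$ and $\Delta=\|\theta'-\theta^*\|$.
Now \eqref{eq:QG} holds on all of $\R^m$, so
\[
\mu\Delta\le\|\nabla F(\theta')\|=\tfrac1n\|\nabla\ell(\theta',z_1)-\nabla\ell(\theta',z_1')\|\le\tfrac1n(g_1+g'+L\Delta).
\]
Since $n\ge2\kappa$, this gives $\Delta\le2(g_1+g')/(\mu n)$.
The point $\theta'$ is independent of $z_1$, and $g'$ has the same law as $g_1$. Hence
\[
\E[F_{\mathcal P}(\theta^*)-F^*]=\E[\ell_1(\theta')-\ell_1(\theta^*)]\le\E[g_1\Delta+L\Delta^2/2]\le\frac{8V}{\mu n}.
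\]
Also $\E F^*\le\inf F_{\mathcal P}$.
The function $R=F_{\mathcal P}-\inf F_{\mathcal P}$ is nonnegative and $L$-smooth, so $R(\theta)\le2R(\theta^*)+L\|\theta-\theta^*\|^2$.
Together with \eqref{eq:QG}, these bounds give
\[
\E R(\tp)\le\frac{16V}{\mu n}+2\kappa\,\E[F(\tp)-F^*].
\]
Apply Theorem~\ref{thm:adapt}, and note that $\E\Gamma_*^2\le K'V/n$ by Lemma~\ref{lem:Gamma}(d). \qed
\end{proof}

\begin{remark}\label{rem:pop}
As in \cite{Kang}, treat $G,L,\mu$ as constants and assume $\E F^*=O(1/n)$.
For $n\ge C\kappa\nu\sqrt{\log n}$, the choice $J=\lceil\log_2n\rceil$ gives excess population risk $\tilde O(\sqrt m/(n^2\epsilon))$.
\end{remark}

\section{Lower Bounds}

Put $\Xi=\log_2^2(2\kappa)$ and $\nu_0=\sqrt{m\ln(1/\delta)}/\epsilon$. We may assume $\theta_0=0$.

\begin{theorem}\label{thm:lower}
Suppose that $n\ge C$ and $m\ge C\log_2(2\kappa)\ln(\kappa nN/\delta)$, and let $1\le k\le\min\{K,n/\Xi\}$ be real.
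For every $N$-query method with private iterates there is a $\mu$-PL dataset of $G$-Lipschitz, $L$-smooth losses with the following properties.
All but at most $k$ of the losses are $(G\Xi k/n)$-Lipschitz, and with probability at least $1/5$,
\[
F(\tp)-F^*\ge c\,\frac{G^2k^2}{\mu n^2}.
\]
For $1\le k\le\min\{\nu,n\}$, the same conclusion holds for every $(\epsilon,\delta)$-DP algorithm, with $\Xi$ replaced by $1$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Let $n,m$ be as in Theorem~\ref{thm:lower}, with $N\ge C\kappa\log n$ and $K\le n/\Xi$.
Let $1\le k\le n$ and $G\Xi\min\{k,K\}/n\le g\le G$.
Consider the $\mu$-PL datasets of $G$-Lipschitz, $L$-smooth losses in which all but at most $k$ losses are $g$-Lipschitz.
Among $N$-query methods with private iterates, the minimax expected excess risk over these datasets is within universal constant factors of \eqref{eq:rate}.
If $n\ge\kappa\nu$, the same is true among all $(\epsilon,\delta)$-DP algorithms.
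\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound.
For the lower bound, apply Theorem~\ref{thm:lower} with $(G,\min\{k,K\})$ and with $(g,K)$ in place of $(G,k)$.
If $n\ge\kappa\nu$, then $K\le2\nu$ and the last assertion of that theorem suffices. \qed
\end{proof}

The proof of Theorem~\ref{thm:lower} forces the method to solve $T\approx\kappa k/n$ mean estimation problems one after another, each of dimension about $m$ and each on the same $k$ instances.
Privacy permits this only if $k\gtrsim\nu\sqrt T$, that is, $k\gtrsim\kappa\nu^2/n$.

The usual chain construction \cite{CDHS} has Lipschitz constant of order $\sqrt T$ and dimension at least $T$, which is too large here.
We arrange the problems as a binary counter instead.
This reuses coordinates and has Lipschitz constant $O(\log^2T)$.

\subsection{The Hard Function}

Let $p\ge1$ and $T=2^{p-1}$.
Take a tree whose root $o$ has height $p$ and a single, left child $o0$.
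Every other node $v$ of positive height has a left child $v0$ and a right child $v1$.
There are $T$ leaves, of height $0$, and $2T$ nodes.
Order the nodes by $\prec$ so that each comes after its left subtree and before its right subtree.
The root is last.

Split $x\in\R^m$ into blocks $x_0,\dots,x_p$.
Blocks $1,\dots,p$ have dimension $d'=\lfloor m/(2p)\rfloor$, and block $0$ has the remaining dimension $d\ge m/2$.
A node $v$ of height $l$ has a \emph{key} $u_v$, which is a unit vector in block $l$.
A leaf $v$ also has a \emph{hint} $h_v\in\R^d$ with $\|h_v\|\le2$.

Let $\omega(y)=\sqrt{1+\|y\|^2}$ and $\pi(y)=\nabla\omega(y)=y/\omega(y)$.
For $v$ of height $l$ put
\[
b_v=\ip{u_v}{\pi(x_l)},\qquad\zeta_v=\ip{u_v}{x_l}-\tfrac12\omega(x_l)=\omega(x_l)\big(b_v-\tfrac12\big).
\]
We say that $x$ \emph{opens} $v$ if $\zeta_v(x)\ge0$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
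For $1\le l\le p$ let
\[
R_l=2^{l/2}+2^l/p,\qquad S_0=4,\qquad S_l=2S_{l-1}+2R_l+4.
\]
Both $\sum_l1/R_l$ and $\sum_lR_l/2^l$ are $O(1)$, so $S_l=O(2^l)$.
For $v$ of height $l\ge1$ define the weights
\[
P_v=1-\chi\Big(\frac{\zeta_v-1}{R_l}\Big),\qquad Q_v=\chi\Big(\frac{\zeta_v-1}{R_l}-1\Big),
\]
which satisfy $P_v+Q_v\le1$. Define also the nonincreasing ramps
\[
\psi_l(t)=\int_t^\infty\chi(t')\chi(2R_l+2-t')\,dt'\quad(l<p),\qquad
\psi_p(t)=2^p+\int_t^{1+R_p}\chi(t')\,dt'.
\]
Each ramp is constant on $(-\infty,0]$.
Its slope is $-1$ on $[1,2R_l+1]$ if $l<p$, and on $[1,\infty)$ if $l=p$.

For a leaf put $E_v=\chi(\zeta_v)$ and $A_v=2-\ip{h_v}{\pi(x_0)}$.
For a node of height $l\ge1$ put $E_v=Q_vE_{v1}$ and
\begin{equation}\label{eq:A}
A_v=P_v\big(A_{v0}+2-(1+b_v)E_{v0}\big)+Q_vA_{v1}+(1-Q_v)S_{l-1}+\psi_l(\zeta_v).
\end{equation}
At the root, omit the two terms that contain $Q_v$ and set $E_o=0$.
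By induction, $0\le E_v\le1$ and $0\le A_v\le S_l$ for $v\ne o$.
Both functions depend only on blocks $0,\dots,l$.

Informally, $E_v=1$ means that the subtree of $v$ is finished.
Finishing the left subtree reveals $u_v$ through $b_v$.
Moving along $u_v$ then turns the left subtree off and the right subtree on.

Finally, let
\[
f_h=A_o+U,\qquad U(x)=\frac1{256}\sum_{l=0}^p\omega(x_l).
\]
This function is affine in the hints.
Write $f_h=f_0+H_h$, where $H_h$ is linear in $h$.

\begin{lemma}\label{lem:reg}
The gradient and Hessian of $f_0$ have norm $O(p^2)$ everywhere, and those of $H_h$ have norm $O(\max_v\|h_v\|)$.
Also $f_h(0)=O(T)$.
\end{lemma}

\begin{proof}
The first two derivatives of $b_v$, $\zeta_v$ and $\psi_l(\zeta_v)$ are $O(1)$, and those of $P_v$ and $Q_v$ are $O(1/R_l)$.
Suppose that two functions $\varphi_0,\varphi_1$ have values, gradients and Hessians bounded by $\beta_0,\beta_1,\beta_2$.
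Since $P_v+Q_v\le1$, the corresponding bounds for $P_v\varphi_0+Q_v\varphi_1$ are
\[
\beta_0,\qquad\beta_1+O(\beta_0/R_l),\qquad\beta_2+O((\beta_0+\beta_1)/R_l).
\]
Both $E_v$ and $H_h$ are built from the leaves by this operation, and $\sum_l1/R_l=O(1)$.
This proves the claim for $H_h$, and shows that the first two derivatives of $E_v$ are $O(1)$.

In \eqref{eq:A} we have $\beta_0=O(2^l)=O(pR_l)$.
The gradient bound thus grows by $O(p)$ per level and is $O(p^2)$.
The Hessian bound grows by $O(p+p^2/R_l)$ per level and is also $O(p^2)$.
The first two derivatives of $U$ are $O(p)$.
Finally, $f_h(0)\le S_{p-1}+2+\psi_p(0)+U(0)=O(T)$. \qed
\end{proof}

\begin{lemma}\label{lem:grad}
There is a universal constant $\sigma\in(0,1/100]$ such that, if $\|h_v-u_v\|\le3\sigma$ for all leaves, then $\|\nabla f_h\|\ge2^{-13}$ on $\R^m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, the function $f_h-f_u=H_{h-u}$ has gradient $O(\sigma)$.
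So it suffices to show $\|\nabla f_u\|\ge2^{-12}$, and we take $h=u$.
Fix $x$.
We prove the following claim by induction on the height $l$ of $v$; the case $v=o$ gives the result.

\emph{If $E_v(x)<1$, there is a vector $V$ supported on blocks $0,\dots,l$ such that $\|V\|\le2$, $\partial_V(A_v+U)\le-2^{-11}$ and $\partial_VE_v\ge0$ at $x$.}

Abbreviate $b=b_v$, $\zeta=\zeta_v$, $\omega=\omega(x_l)$ and $\pi=\pi(x_l)$.
In block $l$ consider the directions $V_1=u_v$ and $V_2=u_v-\pi$.
The Jacobian of $\pi$ is $(I-\pi\pi^\top)/\omega$, and $b^2\le\|\pi\|^2=1-\omega^{-2}$. Therefore
\begin{align*}
\partial_{V_1}\zeta&=1-b/2\ge1/2,&
\partial_{V_2}\zeta&=1-\tfrac32b+\tfrac12\|\pi\|^2\ge(1-b)(1-b/2)\ge0,\\
\partial_{V_1}b&=(1-b^2)/\omega\ge\omega^{-3},&
\partial_{V_2}b&=\big(1-b^2-b(1-\|\pi\|^2)\big)/\omega\ge0.
\end{align*}
With the lower blocks fixed, $A_v$ is nonincreasing in each of $b$ and $\zeta$.
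This holds because the factor multiplying $P_v$ in \eqref{eq:A} is nonnegative and $A_{v1}\le S_{l-1}$.
Also $E_v$ is nondecreasing in $\zeta$.
So along $V_1$ and $V_2$ the derivative of $A_v$ is at most $0$, and that of $E_v$ is at least $0$.
Moreover $\partial_{V_1}U\le1/256$.

A leaf with $E_v<1$ has $\zeta<1$, so the following four cases are exhaustive.
\begin{enumerate}
\item \emph{$l\ge1$, $\zeta<1$ and $E_{v0}<1$.}
Here $P_v=1$ and $Q_v=0$. Take the vector $V$ given for $v0$.
Then $\partial_VA_v=\partial_VA_{v0}-(1+b)\partial_VE_{v0}\le\partial_VA_{v0}$ and $\partial_VE_v=0$.
\item \emph{$1\le l<p$ and $\zeta>2R_l+1$.}
Here $P_v=0$ and $Q_v=1$, so $E_v=E_{v1}$ and $A_v=A_{v1}+\psi_l(\zeta)$.
Take the vector given for $v1$.
\item \emph{$l\ge1$, $\zeta\ge1$, and case 2 does not apply.}
Here $\psi_l'(\zeta)=-1$, so $\partial_{V_1}A_v\le-1/2$. Take $V_1$.
\item \emph{$\zeta<1$, and either $l=0$ or $E_{v0}=1$.}
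Here the coefficient of $b$ in $A_v$ is $-1$.
If $\omega\le4$, then $\partial_{V_1}A_v\le-1/64$, and we take $V_1$.
If $\omega>4$, then $b<3/4$ and $\|\pi\|^2>15/16$.
So $\partial_{V_2}U=(b-\|\pi\|^2)/256\le-2^{-11}$, and we take $V_2$. \qed
\end{enumerate}
\end{proof}

Let $\phi(t)=t_+^2/2^{p+1}$ for $t\le2^p$ and $\phi(t)=t-T$ for $t\ge2^p$, and put $\Phi_h=\phi(f_h)$.

\begin{lemma}\label{lem:PL}
The function $\Phi_0$ is $O(p^2)$-Lipschitz and $O(p^2)$-smooth, and $\Phi_h=\Phi_0+H_h$.
If $\|h_v-u_v\|\le3\sigma$ for all leaves, then:
\begin{enumerate}
\item[(a)] $\min\Phi_h=0$ and $\Phi_h(0)=O(T)$;
\item[(b)] $\Phi_h$ is $(c_2/T)$-PL on $\{\Phi_h\le\Phi_h(0)\}$, for a universal $c_2\in(0,1]$;
\item[(c)] if $x$ does not open the root, then $\Phi_h(x)\ge T$ and $\|\nabla\Phi_h(x)\|\ge2^{-13}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative $\phi'$ lies in $[0,1]$ and is $2^{-p}$-Lipschitz.
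The first claim follows from Lemma~\ref{lem:reg}, since $p^42^{-p}=O(1)$.

Where $\zeta_o\le1+R_p$, both $f_0$ and $f_h$ are at least $\psi_p(\zeta_o)\ge2^p$, and $\phi$ has slope one on that range.
Elsewhere $P_o=0$, so $H_h=0$.
This proves the identity and, with Lemma~\ref{lem:grad}, part (c).

Along the ray in direction $u_o$ we have $f_h\to-\infty$, which gives (a).
For (b), Lemma~\ref{lem:grad} gives $\|\nabla\Phi_h\|^2\ge2^{-25-p}\Phi_h$ where $f_h\le2^p$.
On the rest of the sublevel set, $\|\nabla\Phi_h\|^2\ge2^{-26}$ and $\Phi_h=O(T)$. \qed
\end{proof}

To \emph{truncate at $v$} means to replace $\zeta_w$ by the constant $-1$ in all the formulas above, for every $w\succeq v$.

\begin{lemma}\label{lem:hide}
If $x$ opens no node $w\succeq v$, then truncation at $v$ does not change $\Phi_0$ or $H_h$ in a neighborhood of $x$.
The truncated functions do not depend on the keys or hints of the nodes $w\succ v$.
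If $v$ is a leaf, they do not depend on $u_v$ either.
\end{lemma}

\begin{proof}
All the functions applied to $\zeta_w$ are constant on $(-\infty,0]$, which gives the first claim.
The key of a leaf enters only through its $\zeta$.
It remains to consider $h_w$ for a leaf $w\succ v$, and $b_w$ for an internal node $w\succ v$.
Let $w^-\succeq v$ be the predecessor of $w$.

If $w$ is a leaf, it lies in the right subtree of $w^-$, so the term containing $h_w$ is multiplied by $Q_{w^-}=0$.
If $w$ is internal, then $w^-$ is the last leaf of its left subtree.
So $b_w$ is multiplied by $E_{w0}$, which contains the factor $\chi(\zeta_{w^-})=0$. \qed
\end{proof}

\subsection{Tracing the Influential Instances}

Let $1\le k\le n$ be an integer and $r=\lceil\ln(1/\delta)/(4\epsilon)\rceil$.
Divide the indices $1,\dots,k$ into $\bar k=\lceil k/r\rceil$ nonempty groups of size at most $r$.
For each leaf $v$ and each group $j$, draw $y_v$ and $Z_{j,v}$ independently from $\mathcal N(0,I_d/d)$.
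Set $u_v=y_v/\|y_v\|$, and give each index $i$ in group $j$ the hints
\[
h^{(i)}_v=\clip_2(Y_{j,v}),\qquad Y_{j,v}=y_v+\sigma Z_{j,v}.
\]
Let $\bar h=\frac1k\sum_{i\le k}h^{(i)}$.

Let $\mathcal G_0$ be the event that $|\|y_v\|-1|\le\sigma$ and $\|Z_{j,v}\|\le2$ for all $j$ and $v$.
Gaussian concentration gives $\Prob(\mathcal G_0^c)\le(n+2)Te^{-cd}$.
On $\mathcal G_0$ we have $\|\bar h_v-u_v\|\le3\sigma$ for every leaf.

The next lemma is a form of the usual fingerprinting argument.

\begin{lemma}\label{lem:trace}
\textup{(a)} Fix a leaf $v$.
Let $\hat y$ be a bounded function of $y_v$ and $(Y_{j,v})_j$ with values in $\R^d$, uniformly Lipschitz in $y_v$.
It may also depend on randomness independent of these variables.
With the divergence taken in $y_v$ at fixed $(Y_{j,v})_j$,
\[
\sum_j\E\ip{\hat y}{Z_{j,v}}=\sigma\,\E\big[\ip{\hat y}{y_v}-d^{-1}\dv\hat y\big].
\]
\textup{(b)} There is a universal $c_1>0$ with the following property.
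Let $n\ge C$, $m\ge C\ln(1/\delta)$, $d\ge m/2$ and $k\le c_1\nu_0\sqrt T$.
Run an $(\epsilon,\delta)$-DP algorithm on a dataset in which $(Z_{j,v})_v$ affects only the losses of group $j$.
Let the $\hat y_v$ be functions of its output and of $(y_w)_w$, with $\|\hat y_v\|\le1$.
Then for every event $\mathcal G\subseteq\mathcal G_0$,
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{j,v}\ip{\hat y_v}{Z_{j,v}}\Big]\le\frac{\sigma T}{100}.
\]
\end{lemma}

\begin{proof}
(a) The joint log-density of $y_v$ and $(Y_{j,v})_j$ has gradient $-dy_v+(d/\sigma)\sum_jZ_{j,v}$ in $y_v$.
Integrate by parts.

(b) Let $X_j=\sum_v\ip{\hat y_v}{Z_{j,v}}$ and $t=\sqrt{2T\ln(1/\delta)/d}$.
Suppose that the losses of group $j$ were built from an independent copy of $(Z_{j,v})_v$.
Then $X_j$ would be conditionally a centered Gaussian of variance at most $T/d$, and would exceed $t$ with probability at most $\delta$.

Let $r_j\le r$ be the size of the group.
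Apply group privacy conditionally on all the variables that define the two datasets. This gives
\[
\Prob(X_j>t)\le e^{r\epsilon}(1+r_j)\delta\le2er_j\delta^{3/4}.
\]
On $\mathcal G$ we have $X_j\le2T$.
Since $\sum_jr_j\le n$, $\delta\le n^{-2}$ and $\bar k\le1+4k\epsilon/\ln(1/\delta)$, the expectation is at most
\[
\bar kt+4eTn\delta^{3/4}\le T\big(2\sqrt{\ln(1/\delta)/m}+8c_1+11/\sqrt n\big).
\]
This is at most $\sigma T/100$ when $c_1$ is small and $C$ is large. \qed
\end{proof}

We would like to apply part (a) to the first query that opens $v$.
That query is a discontinuous function of $y_v$, so we use a soft version.
Let $\lambda=8\ln(100N)$.
For a list $\pi_1,\dots,\pi_N$ in the unit ball and $y\in\R^d$, put
\[
e_t=e^{\lambda(\ip{\pi_t}{y}-1/4)},\qquad W_t=\min\{1,e_1+\dots+e_t\},\qquad\hat y=\sum_{t=1}^N(W_t-W_{t-1})\pi_t,
\]
where $W_0=0$. We call $\hat y$ the \emph{selection} from the list at $y$. It has norm at most $1$.

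\begin{lemma}\label{lem:select}
\textup{(a)} If $\ip{\pi_t}{y}\ge1/4$, then $W_N=1$ and $\hat y$ does not depend on the entries after $\pi_t$.
\textup{(b)} The map $y\mapsto\hat y$ is Lipschitz, uniformly over lists, and $|\dv\hat y|\le2\lambda$ almost everywhere.
\textup{(c)} $\ip{\hat y}{y}\ge W_N/8-1/100$.
\end{lemma}

\begin{proof}
Part (a) holds because $e_t\ge1$.

For (b), each $W_t$ is $\lambda$-Lipschitz.
Let $t^*$ be the first index with $W_{t^*}=1$.
If there is none, let $t^*=N+1$ and $\pi_{t^*}=0$.
Almost everywhere, $\dv\hat y=\lambda\sum_{t<t^*}e_t\ip{\pi_t}{\pi_t-\pi_{t^*}}$, and $\sum_{t<t^*}e_t<1$.

For (c), let $\Delta_t=1/8-\ip{\pi_t}{y}$.
If $\Delta_t>0$, then
$(W_t-W_{t-1})\Delta_t\le e_t\Delta_t=e^{-\lambda/8}\Delta_te^{-\lambda\Delta_t}\le1/(100N)$.
Sum over $t$. \qed
\end{proof}

Now draw the keys of the internal nodes independently and uniformly from their unit spheres, and define the losses
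\begin{equation}\label{eq:loss}
\tilde\ell_i=\Phi_0+\frac nkH_{h^{(i)}}\quad(i\le k),\qquad\tilde\ell_i=\Phi_0\quad(i>k).
\end{equation}
Their average is $\Phi_{\bar h}$.
Suppose that $k\le n/p^2$.
By Lemmas~\ref{lem:reg} and~\ref{lem:PL}, there is a universal $C_1\ge1$ such that, for every outcome of the draw, all these losses are $(C_1n/k)$-Lipschitz and $(C_1n/k)$-smooth.
Those with $i>k$ are $C_1p^2$-Lipschitz.

\begin{lemma}\label{lem:key}
Let $n\ge C$, $m\ge Cp\ln(TnN/\delta)$ and $k\le\min\{n/p^2,c_1\nu_0\sqrt T\}$.
Consider an $N$-query method whose iterates are private for losses that are $(C_1n/k)$-Lipschitz and $(C_1n/k)$-smooth.
There is an outcome in $\mathcal G_0$ for which, on the losses \eqref{eq:loss}, with probability at least $1/5$ no query opens the root.
\end{lemma}

\begin{proof}
For each node $v$, let \emph{run $v$} be the run of the method, with the same coins as the real run, on the losses truncated at $v$.
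By Lemma~\ref{lem:hide}, run $v$ is independent of $u_w$ for each $w\succ v$.
A fixed point opens $w$ with probability at most $e^{-d'/8}$, by the standard bound for spherical caps.

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and that, for all $v\prec w$, no query of run $v$ opens $w$. Then
\[
\beta:=\Prob(\mathcal G^c)\le(n+2)Te^{-cd}+4T^2Ne^{-d'/8}.
\]
The assumption on $m$ ensures that $\sqrt{\beta n}\le\sigma/100$ and $\beta/8+2\lambda/d\le1/400$.

On $\mathcal G$, the real run and run $v$ make the same queries up to and including the first one that opens $v$.
They agree throughout if there is no such query.
This follows from Lemma~\ref{lem:hide} by induction on the queries.
In particular, if the real run opens the root, then it opens every leaf $v$.
Otherwise it would coincide with run $v$, which does not open the root.

For a leaf $v$, apply $\pi$ to block $0$ of each real query, and let $\hat y_v$ be the selection from this list at $y_v$.
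Define $\hat y_v'$ in the same way from run $v$.
On $\mathcal G_0$, a query $x$ that opens $v$ satisfies $\ip{\pi(x_0)}{y_v}\ge\|y_v\|/2\ge1/4$.
So Lemma~\ref{lem:select}(a) gives $\hat y_v=\hat y_v'$ on $\mathcal G$.
If in addition the real run opens the root, then $W_N=1$ for both selections.

Suppose that the real run opens the root with probability at least $1/2$.
Run $v$ depends on $y_v$ and $(Z_{j,v})_j$ only through $(Y_{j,v})_j$.
Its list is therefore fixed when the divergence in Lemma~\ref{lem:trace}(a) is taken.
With Lemma~\ref{lem:select}(b) and (c) we obtain
\[
\sum_j\E\ip{\hat y_v'}{Z_{j,v}}\ge\sigma\Big(\frac{1/2-\beta}8-\frac1{100}-\frac{2\lambda}d\Big)\ge\frac\sigma{20}.
\]
By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes at most $\sqrt{\beta\bar k}\le\sigma/100$ to the left side.
Summing over the leaves gives
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{j,v}\ip{\hat y_v}{Z_{j,v}}\Big]\ge\frac{\sigma T}{25}.
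\]
This contradicts Lemma~\ref{lem:trace}(b), applied to the sequence of iterates.

Hence, with probability at least $1/2-\beta\ge1/5$, the event $\mathcal G_0$ holds and the root is never opened.
Averaging over the draw gives the required outcome. \qed
\end{proof}

\subsection{Excess Risk and Stationary Points}

\begin{proof}[of Theorem~\ref{thm:lower}]
The assumption on $m$ gives $\nu_0\le\nu\le\sqrt2\,\nu_0$ and $c_1\nu_0\ge1$.
Let $C_2\ge2$ be a large universal constant.
In both cases below we first replace $k$ by a smaller integer of the same order, which affects only the constant $c$.

\emph{Case 1: $k\le C_2\nu$.}
This is the classical reduction to mean estimation \cite{BST}, and it applies to any DP algorithm and any $k\le n$.
Replace $k$ by $\lfloor\min\{k,c_1\nu_0\}\rfloor$.
Draw the hints as in Section~5.2 with $T=1$ and $d=m$, and drop the index $v$.
Let $\alpha=Gk/(5n)$, and let $\Psi$ be a convex function with $\nabla\Psi(\theta)=\clip_{3\alpha}(\mu\theta)$. Put
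\[
\ell_i(\theta)=\Psi(\theta)-\tfrac G5\ip{h^{(i)}}{\theta}\quad(i\le k),\qquad\ell_i=\Psi\quad(i>k).
\]
These losses are $\mu$-smooth and $G$-Lipschitz, and those with $i>k$ are $(Gk/n)$-Lipschitz.

On $\mathcal G_0$ the minimizer is $\theta^*=\alpha\bar h/\mu$, and $\mathcal C$ is the ball of radius $\|\theta^*\|$ about it.
On this ball $F-F^*=\frac\mu2\|\theta-\theta^*\|^2$, so the dataset is $\mu$-PL.
Let $\hat y=\tp/\|\tp\|$, with $\hat y=0$ if $\tp=0$.
If the excess risk is at most $\alpha^2/(200\mu)$, then $\|\mu\tp/\alpha-u\|\le0.13$, and so $\ip{\hat y}{y}\ge0.98$.

Suppose that this happens with probability at least $4/5$ for every outcome in $\mathcal G_0$.
The assumption on $m$ ensures that $\beta=\Prob(\mathcal G_0^c)$ satisfies $\sqrt{\beta n}\le\sigma/100$. Hence
\[
\E\ip{\hat y}{y}\ge(1-\beta)(0.8\cdot0.98-0.2\cdot1.01)-\sqrt\beta\ge1/2.
\]
The output depends on $y$ only through $(Y_j)_j$, so the divergence in Lemma~\ref{lem:trace}(a) is zero.
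Thus $\E[\mathbf 1_{\mathcal G_0}\sum_j\ip{\hat y}{Z_j}]\ge\sigma/2-\sqrt{\beta n}$, which contradicts Lemma~\ref{lem:trace}(b).

\emph{Case 2: $k>C_2\nu$.}
Since $k\le K$, we have $k\le2\kappa\nu^2/n$, and hence $\kappa k/n\ge C_2^2/2$.
Replace $k$ by $\lfloor c_3k\rfloor$, where $c_3$ is a small universal constant chosen before $C_2$.
Let $T=2^{p-1}$ be the largest power of two not exceeding $c_2\kappa k/(C_1n)$.
For large $C_2$ we have $k\ge1$ and $T\ge1$.

Since $T\le\kappa$, we have $p^2\le\Xi\le n/k$, and $m$ is large enough for Lemma~\ref{lem:key}.
Moreover, for small $c_3$,
\[
\frac{k^2}T\le\frac{2C_1nk}{c_2\kappa}\le\frac{4C_1c_3}{c_2}\,\nu^2\le c_1^2\nu_0^2.
\]
So all the hypotheses of Lemma~\ref{lem:key} hold. Rescale the losses \eqref{eq:loss} by setting
\[
\ell_i(\theta)=\alpha\eta\,\tilde\ell_i(\theta/\eta),\qquad\alpha=\frac{Gk}{C_1n},\qquad\eta=\frac{c_2\alpha}{\mu T}.
\]
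These losses are $G$-Lipschitz, and those with $i>k$ are $(G\Xi k/n)$-Lipschitz.
Their smoothness constant is at most $G/\eta=C_1n\mu T/(c_2k)\le L$.
On $\mathcal G_0$ the dataset is PL with constant $c_2\alpha/(\eta T)=\mu$, by Lemma~\ref{lem:PL}(b).

Apply Lemma~\ref{lem:key} to the correspondingly rescaled method.
By Lemma~\ref{lem:PL}(c), with probability at least $1/5$ its excess risk is at least $\alpha\eta T=c_2\alpha^2/\mu\ge cG^2k^2/(\mu n^2)$. \qed
\end{proof}

A different scaling gives a lower bound for stationary points.

\begin{theorem}\label{thm:stat}
Let $n\ge\max\{C,\nu_0\}$ and $m\ge C\ln(n)\ln(nN/\delta)$.
For every $N$-query method with private iterates for $G=L=1$, there is a dataset of $1$-Lipschitz, $1$-smooth losses with $F(\theta_0)-F^*\le1$ such that, with probability at least $1/5$,
\[
\|\nabla F(\tp)\|\ge c\Big(\frac{\sqrt{m\ln(1/\delta)}}{n\epsilon}\Big)^{2/3}.
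\]
\end{theorem}

\begin{proof}
Use the losses $\alpha\tilde\ell_i$ with $\alpha=k/(C_1n)$, and let $T$ be the largest power of two not exceeding $c_4n/k$.
For a small universal $c_4\le1/3$, Lemma~\ref{lem:PL}(a) gives $F(0)-F^*\le1$.
Also $p^2\le3T\le n/k$ and $T\le n$.

Take $k=\lfloor c_5(\nu_0^2n)^{1/3}\rfloor$, with $c_5$ small in terms of $c_1$ and $c_4$.
Then $k\le c_5n$, so $T\ge1$, and $k\ge1$ because $n\ge C$.
Moreover $k^2/T\le2k^3/(c_4n)\le c_1^2\nu_0^2$.
Lemmas~\ref{lem:key} and~\ref{lem:PL}(c) give $\|\nabla F(\tp)\|\ge2^{-13}\alpha$ with probability at least $1/5$. \qed
\end{proof}

\section{Comparison with Related Work}

\subsection{Utility Bounds}

Table~\ref{tab} lists the bounds for $g=G$.
The second row is obtained by applying the PL inequality to the gradient bound $\tilde O(G(s+(\kappa s^2)^{2/3}))$ of \cite{LUW}.
That paper also remarks that $\tilde O(Gs)$ is attained for $\kappa\lesssim1/s$; its displayed bound gives this for $\kappa\lesssim s^{-1/2}$.
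The exponent in our upper bound is the one suggested by repeating their warm start.
Theorem~\ref{thm:main} attains it with probability one and, when $m\ge\ln(\kappa n/\delta)$, with no logarithmic loss.
Theorem~\ref{thm:lower} shows that this exponent is the best possible for the methods it covers.

\begin{table}[t]
\centering
\caption{Excess empirical risk in units of $G^2/\mu$, for $\kappa s^2\le1$. Earlier papers assume the PL inequality on $\R^m$ or on a ball. The last row uses the hypotheses of Corollary~\ref{cor:exact}.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\hline
Reference & Type & Bound\\
\hline
\cite{LGR,MUABG} & upper & $\tilde O(\kappa s^2)$\\
\cite{LUW} & upper, constant probability & $\tilde O(s^2+(\kappa s^2)^{4/3})$\\
Theorem~\ref{thm:main} & upper, probability one & $O(s^2+(\kappa s^2)^2)$\\
\hline
\cite{BST,SU} & lower, all DP algorithms & $\Omega(s^2)$\\
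Theorem~\ref{thm:lower} & lower, private iterates & $\Omega(s^2+(\kappa s^2)^2)$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:stat} matches the upper bound of \cite{ABGGMU}.
The faster rate of \cite{LUW} for $m<n\epsilon$ evaluates the risk on a net of exponential size.
Some restriction on $N$ is therefore needed in Theorem~\ref{thm:stat}.

\subsection{Data Heterogeneity}

Theorem~6 of \cite{Kang} states an excess empirical risk of order $G^2k\nu^2\log(n)/(\mu n^3)$ when $k$ instances are influential.
Its proof replaces the second moment of a stochastic gradient by the squared norm of the full gradient, and we do not rely on it.
In fact, if gradient norms of at most $Gk/n$ count as negligible, no DP algorithm satisfies that bound.
For $k=\nu\ll n/\log n$, Theorem~\ref{thm:lower} gives the larger lower bound $cG^2\nu^2/(\mu n^2)$, already for $\kappa=1$.
By Corollary~\ref{cor:exact}, the true saving is the factor $(\min\{1,k/K\}+g/G)^2$.
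Heterogeneity thus helps only when the number of influential instances is below $K$.

For the population risk, Theorem~7 of \cite{Kang} states, up to logarithms and for $\E F^*=O(1/n)$, the bound
\[
\min\Big\{\frac{km}{n^3\epsilon^2}+\frac1n,\ \frac{km}{n^{2.5}\epsilon^2}+\frac1{n^{1.5}},\ \frac{(km)^{1.5}}{n^2\epsilon^3}+\frac{\epsilon}{\sqrt{km}\,n}\Big\}.
\]
For $k\ge1$, each of the three expressions is at least $\sqrt{km}/(n^2\epsilon)$, the first two by the AM--GM inequality.
In the range of Remark~\ref{rem:pop}, our bound $\tilde O(\sqrt m/(n^2\epsilon))$ is therefore smaller by a factor of at least $\sqrt k$, up to logarithms, and it needs no assumption on $k$.

\section{Conclusions}

Under the PL condition, the cost of privacy is governed by the $K=\nu+\kappa\nu^2/n$ largest individual gradients.
We gave an algorithm with this guarantee and, in the range of Corollary~\ref{cor:exact}, a lower bound that matches it up to a constant.
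When $n<\kappa\nu$, the matching lower bound concerns black-box methods with private iterates and subexponentially many queries.
It remains open whether an efficient method that hides its iterates can do better in that regime.
We also do not claim that the population bound is optimal.

\begin{thebibliography}{99}
\bibitem{Abadi} Abadi, M., Chu, A., Goodfellow, I., McMahan, H.B., Mironov, I., Talwar, K., Zhang, L.: Deep learning with differential privacy. In: CCS (2016)
\bibitem{AKMV} Amin, K., Kulesza, A., Mu\~noz Medina, A., Vassilvitskii, S.: Bounding user contributions: a bias-variance trade-off in differential privacy. In: ICML (2019)
\bibitem{ABGGMU} Arora, R., Bassily, R., Gonz\'alez, T., Guzm\'an, C., Menart, M., Ullah, E.: Faster rates of convergence to stationary points in differentially private optimization. In: ICML (2023). arXiv:2206.00846
\bibitem{ACCD} Asi, H., Chadha, K., Cheng, G., Duchi, J.: Private optimization in the interpolation regime: faster rates and hardness results. In: ICML (2022). arXiv:2210.17070
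\bibitem{BST} Bassily, R., Smith, A., Thakurta, A.: Private empirical risk minimization: efficient algorithms and tight error bounds. In: FOCS (2014)
\bibitem{BS} Bun, M., Steinke, T.: Concentrated differential privacy: simplifications, extensions, and lower bounds. In: TCC (2016)
\bibitem{BUV} Bun, M., Ullman, J., Vadhan, S.: Fingerprinting codes and the price of approximate differential privacy. In: STOC (2014)
\bibitem{CDHS} Carmon, Y., Duchi, J., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming 184 (2020)
\bibitem{DKXZS} Das, R., Kale, S., Xu, Z., Zhang, T., Sanghavi, S.: Beyond uniform Lipschitz condition in differentially private optimization. arXiv:2206.10713
\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
\bibitem{DSSUV} Dwork, C., Smith, A., Steinke, T., Ullman, J., Vadhan, S.: Robust traceability from trace amounts. In: FOCS (2015)
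\bibitem{FLLZ} Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In: NeurIPS (2018)
\bibitem{FKT} Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in linear time. In: STOC (2020)
\bibitem{HLY} Huang, Z., Liang, Y., Yi, K.: Instance-optimal mean estimation under differential privacy. In: NeurIPS (2021)
\bibitem{KLSU} Kamath, G., Li, J., Singhal, V., Ullman, J.: Privately learning high-dimensional distributions. In: COLT (2019)
\bibitem{Kang} Kang, Y., Li, J., Liu, Y., Wang, W.: Data heterogeneity differential privacy: from theory to algorithm. arXiv:2002.08578
\bibitem{KNS} Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In: ECML PKDD (2016)
\bibitem{LY} Lei, Y., Ying, Y.: Sharper generalization bounds for learning with gradient-dominated objective functions. In: ICLR (2021)
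\bibitem{LGR} Lowy, A., Ghafelebashi, A., Razaviyayn, M.: Private non-convex federated learning without a trusted server. In: AISTATS (2023). arXiv:2203.06735
\bibitem{LR} Lowy, A., Razaviyayn, M.: Private stochastic optimization with large worst-case Lipschitz parameter. arXiv:2209.07403
\bibitem{LUW} Lowy, A., Ullman, J., Wright, S.J.: How to make the gradients small privately: improved rates for differentially private non-convex optimization. In: ICML (2024). arXiv:2402.11173
\bibitem{MN} Menart, M., Nikolov, A.: On the gradient complexity of private optimization with private oracles. arXiv:2511.13999
\bibitem{MUABG} Menart, M., Ullah, E., Arora, R., Bassily, R., Guzm\'an, C.: Differentially private non-convex optimization under the KL condition with optimal rates. In: ALT (2024). arXiv:2311.13447
\bibitem{SU} Steinke, T., Ullman, J.: Between pure and approximate differential privacy. Journal of Privacy and Confidentiality 7(2) (2016)
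\bibitem{TC} Tran, H., Cutkosky, A.: Momentum aggregation for private non-convex ERM. In: NeurIPS (2022)
\bibitem{WYX} Wang, D., Ye, M., Xu, J.: Differentially private empirical risk minimization revisited: faster and more general. In: NeurIPS (2017)
\bibitem{YFL} Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. In: COLT (2023)
\end{thebibliography}

\end{document}
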